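# Observation-Free Attacks on Online Learning to Rank by Exponentially Small Collectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The known observation-free attack on CascadeUCB1 requires every one of the first $\Theta(\log T)$ users to belong to the adversary. We ask how small the adversary's share of the users can be when its members arrive at random. For every target set, we find the exact share at which the targets can be kept in the list indefinitely with $o(T)$ manipulations. This critical mass is exponentially small in the list length $K$ whenever the targets' attraction probabilities are bounded below. Above it, a boycott succeeds with $O(\log T)$ manipulations, after a head start whose length does not depend on $T$. Below it, even an adversary that sees all feedback fails almost surely. For a single target no head start is needed, knowing $T$ does not lower the threshold, and the boycott has asymptotically optimal cost near the threshold. For PBM-UCB, the exponential factor is absent.

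## 1 Introduction

In *online learning to rank* (OLTR), a learner repeatedly displays $K$ out of $L$ items and improves its list from clicks. Two standard learners are CascadeUCB1 [2], for the Cascade model [4], and PBM-UCB [3], for the Position-based model.

Chattopadhyay, Karamchandani and Moharir [1] proposed *observation-free* attacks on both. In these attacks, a group of users promotes a set of targets without seeing the feedback of anyone else. They need only $O(\log T)$ manipulations, which suggests that a small collective could carry them out. However, the manipulations must fill the first $\Theta(\log T)$ rounds. In the experiment of [1] on CascadeUCB1, the collective supplies 11,265 consecutive users.

A real collective is interleaved with ordinary users. The relevant quantity is then its *critical mass* [6], the smallest share of the population with which it can succeed. We determine this share.

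The answer comes from a feature of cascade feedback. An ordinary user reaches the last position only if nothing above it attracts her, which is exponentially unlikely. A member who clicks nothing always reaches it. A very small collective can therefore supply most of the data about the last position, and that position decides which items stay in the list.

### 1.1 Our Contributions

Let each user be a member with probability $\varepsilon$. Complete the target set with the best non-targets to a set $\Lambda$ of $K$ items. Let $r$ be the least attractive target and $g$ the most attractive item outside $\Lambda$. Writing $w_a$ for the attraction probability of item $a$, we show that the critical mass $\varepsilon^*$ of CascadeUCB1 satisfies

$$
\frac{\varepsilon^*}{1-\varepsilon^*}=\rho^*:=\Big(\frac{w_g}{w_r}-1\Big)\prod_{a\in\Lambda\setminus\{r\}}(1-w_a)\;\le\;\frac{(1-w_r)^K}{w_r}. \tag{1}
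$$

- **Above the threshold**, an observation-free boycott displays all targets in $T-O(\log T)$ rounds with $O(\log T)$ manipulations. The initial run of members shrinks from $\Theta(\log T)$ to a constant, and to zero for one target (Theorem 1).
- **Below the threshold**, every horizon-free strategy fails almost surely (Theorem 2). For one target, even a strategy that knows $T$ needs an initial run of $\Omega(\log T/w_r^2)$ members (Theorem 3).
- **The constant initial run cannot be removed for general target sets.** Taking over a list can require an exponentially larger share than holding it (Theorem 4).
- **For PBM-UCB**, the threshold is (1) without the product (Proposition 5).

### 1.2 Related Work

Promoting an arm by suppressing its competitors goes back to Jun et al. [17], and observation-free attacks to Xu et al. [5]. The OLTR attacks in [7, 8] can intervene in any round. Golrezaei et al. [9] mislead UCB rankers with $O(\log^2T)$ fake users who choose when to arrive. They point out that scarce feedback at low positions hinders recovery, and our mechanism builds on the same scarcity. Zeng et al. [11] limit the rate of fake data in ordinary bandits, but their attacker sees the learner's estimates and can supply data for any arm.

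Logarithmic lower bounds on the number of manipulations against UCB appear in [10, 12]. Like [12], our Theorem 3 uses the fact that a suppressed item's bonus cannot exceed the target's index. Randomly timed corruption is studied for bandits in [13], and robust cascade learners are given in [9, 14, 15]. To our knowledge, no earlier work determines the share of users needed to attack a cascade learner, or shows that a share vanishing with $K$ suffices.

## 2 Setting

The items $1,\dots,L$ have attraction probabilities $1>w_1>\dots>w_L>0$, and $2\le K<L$.

### 2.1 Click Feedback Models

In the **Cascade model**, the user scans the list from the top. She finds item $a$ attractive independently with probability $w_a$, clicks the first attractive item, and stops. The items down to the click are *examined*. If there is no click, all $K$ items are examined.

In the **Position-based model (PBM)**, item $a$ at position $i$ is clicked independently with probability $p_iw_a$, where $1\ge p_1\ge\dots\ge p_K>0$.

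### 2.2 OLTR with Click Feedback

Let $S_a(t)$ count the clicks on $a$ before round $t$, and let $n_a(t)$ be one plus the number of its examinations before round $t$. As in [1], CascadeUCB1 has a parameter $\alpha>1$ and uses the index

$$
U_a(t)=\frac{S_a(t)}{n_a(t)}+\beta_a(t),\qquad \beta_a(t)=\sqrt{\frac{\alpha\log t}{n_a(t)}}.
$$

Let $R_a(t)$ count the rounds up to $t$ that display $a$. PBM-UCB uses the index $\big(S_a(t)+\sqrt{\alpha R_a(t-1)\log t}\big)/\tilde n_a(t)$, where $\tilde n_a(t)$ sums $p_i$ over the positions given to $a$ before round $t$. This index is infinite until $a$ is first displayed. Both learners display the $K$ items of largest index in decreasing order, breaking ties arbitrarily.

### 2.3 Attacking OLTR Algorithms

The collective may be granted a *burst*, a fixed number of initial rounds in which every user is a member. Each later user is a member with probability $\varepsilon\in(0,1)$, independently of the past and of the current list. Write $\rho=\varepsilon/(1-\varepsilon)$.

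On seeing the list, a member decides whether to *manipulate* the round. If she does, she may produce any outcome that the click model permits. Otherwise the outcome is drawn from the click model. A general strategy may use $w$ and the entire past. Following [1], a strategy is *observation-free* if it uses no feedback from other users. It is *horizon-free* if it runs indefinitely and does not depend on $T$.

Fix a target set $\Gamma$ of size $N$, with $1\le N\le K$. Among the first $T$ rounds, let $M(T)$ count those that are manipulated and $D(T)$ those that omit some target. An attack *succeeds* if both are $o(T)$.

Let $\Lambda$ consist of $\Gamma$ and the $K-N$ most attractive non-targets. Items outside $\Lambda$ are *rivals*, $g$ is the most attractive rival, and $r$ is the least attractive target. We assume $w_g>w_r$, since otherwise $\Lambda$ is already optimal. Then $r$ is the least attractive item of $\Lambda$.

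The *head* is $\Lambda\setminus\{r\}$ in decreasing order of attraction. It is *in place* if it fills the first $K-1$ positions in that order. Put

$$
q=\prod_{a\in\Lambda\setminus\{r\}}(1-w_a),\qquad s=\frac{q}{q+\rho}.
$$

Then $\rho-\rho^*$ has the same sign as $w_r-sw_g$. Constants in $O(\cdot)$ may depend on the instance, $\alpha$, $\varepsilon$ and other fixed parameters, but never on time, the horizon or the burst length.

## 3 Attack Strategies for Small Collectives

Consider a cascade round after the burst. Suppose item $a$ is displayed and an ordinary user reaches it with probability $q'$. Then $a$ is clicked with probability at least $(1-\varepsilon)q'w_a$. It is examined without a click with probability at most $(1-\varepsilon)q'(1-w_a)+\varepsilon$. Hence

$$
\Pr(a\text{ clicked}\mid a\text{ examined, past})\;\ge\;\frac{w_aq'}{q'+\rho}, \tag{2}
$$

with equality if members click nothing.

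Behind the head, a boycotted rival therefore appears to have attraction $sw_a$. The difficulty is that the boycott also lowers the estimates of the head. If a rival overtook a head item, it would receive more honest feedback and could escape. The main part of our analysis rules this out.

### 3.1 Attacking CascadeUCB1

#### 3.1.1 CascadeBoycott: Skeleton and Details

**Phase 1 (rounds $t\le\tau$).** There are two versions.

- The *waiting version*, for $N=1$, has no burst and makes no manipulation.
- The *burst version*, for any $N$, has a burst of length $\tau$ and a parameter $u\in[sw_g,w_r)$. Members act as ordinary cascade users, except that they find each rival attractive with probability $u$.

**Phase 2 (rounds $t>\tau$).** A member who does not see $r$ in the list clicks nothing. A member who sees $r$ does not manipulate.

**Restarts (optional, waiting version).** If a member in Phase 2 sees in round $t_0$ that the head is not in place, the collective returns to Phase 1 and resets $\tau$ to $\lceil e^{t_0^2}\rceil$.

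Phase 2 uses no knowledge of $T$, $\alpha$ or $\varepsilon$, and it never fabricates a click.

#### 3.1.2 Theoretical Analysis

**Theorem 1.** *Let $\rho>\rho^*$, and let $\sigma$ be the event that*

$$
\limsup_{T\to\infty}\frac{M(T)}{\log T}\le c\quad\text{and}\quad\limsup_{T\to\infty}\frac{D(T)}{\log T}\le\frac c\varepsilon,\qquad\text{where } c=\sum_{a\notin\Lambda}\frac{\alpha(1-s)}{(w_r-sw_a)^2}.
$$

*(a) There is $\gamma>0$ such that the burst version has $\Pr(\sigma)\ge1-\tau^{-\gamma}$ for all large $\tau$.*

*(b) If $N=1$, the same holds for the waiting version. With restarts, $\Pr(\sigma)=1$.*

Since $\Gamma$ is not contained in the optimal list, the learner has linear regret on $\sigma$. The next theorem shows that no additional information about the past can lower the threshold.

**Theorem 2.** *Let $\rho<\rho^*$, and take any horizon-free strategy with a burst of any length. Almost surely, if $M(T)=o(T)$, then $\liminf_T R_a(T)/T=0$ for some target $a$.*

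For one target, we can also treat a known horizon and the cost of the attack.

**Theorem 3.** *Let $N=1$.*

*(a) Let $\rho<\rho^*$ and $\eta\in(0,1)$. There is $\gamma>0$ such that the following holds for all large $T$. Every strategy with a burst of length at most $(1-\eta)\alpha\log T/w_r^2$, even one that knows $T$, satisfies*

$$
R_r(T)\le T^{1-\eta/2}+O\big(M(T)+\log T\big)
$$

*with probability at least $1-T^{-\gamma}$.*

*(b) Let $\rho>\rho^*$. For every horizon-free strategy, almost surely on the event of success,*

$$
\liminf_{T\to\infty}\frac{M(T)}{\log T}\ge\frac{\alpha(1-s)}{(w_r-sw_g)^2}.
$$

For one target, a logarithmic burst as in [1] is thus necessary below the threshold, while no burst is needed above it. The bound in (b) equals $c$ when $L=K+1$. For any $L$, its ratio to $c$ tends to one as $\rho\downarrow\rho^*$, because only the term $a=g$ of $c$ diverges.

**Theorem 4.** *Let $1\le m<K$ and $\rho<\frac12(w_m-w_{m+1})\prod_{i\le m}(1-w_i)$. There is $\pi>0$ with the following property. Under every strategy without a burst, with probability at least $\pi$, items $1,\dots,m$ fill the first $m$ positions in all but $O(T^{2/3})$ of the first $T$ rounds, for all $T$.*

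Take $m=1$ and a set of $K$ targets that excludes item 1. The bound in Theorem 4 does not depend on $K$, whereas (1) decays exponentially. The burst in Theorem 1(a) therefore cannot be dropped in general.

### 3.2 Attacking PBM-UCB

A member cannot change the denominator $\tilde n_a$ of the current round, so the amplification in (2) is unavailable.

**Proposition 5.** *For PBM-UCB, the conclusion of Theorem 2 holds whenever $\rho<w_g/w_r-1$. If $\rho>w_g/w_r-1$, members who never click rivals, and otherwise behave normally, achieve $M(T)+D(T)=O(\log T)$ almost surely.*

All results of this section are proved in Appendices A and B.

## 4 Numerical Examples

The table evaluates our formulas and involves no simulation. Its first three rows use the MovieLens attraction probabilities reported in [1].

| Instance | $\varepsilon^*$, CascadeUCB1 | $\varepsilon^*$, PBM-UCB |
|---|---|---|
| $K=3$, $\Gamma=\{4\}$ | 13.8% | 23.3% |
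| $K=3$, $\Gamma=\{10\}$ | 34.3% | 49.7% |
| $K=3$, $\Gamma=\{4,7,10\}$ | 70.9% | 75.6% |
| $K=20$, $N=1$, $w_g=0.3$, $w_r=0.1$ | below 0.23% | 66.7% |
| $K=N=40$, $g=1$, $w_1=0.4$, $w_2=0.3$, $w_r=0.2$ | below 0.017% | 50% |

The attack of [1] on $\{4,7,10\}$ manipulates under 3% of the rounds. A randomly arriving collective nevertheless needs about 71% of the users to hold that list indefinitely. On long lists, a fraction of a percent can suffice. In the last row, Theorem 4 shows that reliable success without a burst needs a share of at least 2.9%.

## 5 Conclusions

We determined the share of users needed to hold any target set in the list of CascadeUCB1 at sublinear cost. In terms of odds, it is the threshold for PBM-UCB multiplied by the probability that an ordinary user reaches the last position.

Our results leave three points open. We do not treat $\rho=\rho^*$. For several targets, we do not determine the threshold when $T$ is known or when no burst is allowed. Finally, the failure probability in Theorem 1(a) is an arbitrarily small constant, rather than the $K/T$ stated in [1].

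## Appendix A: Key Proofs

The lemmas stated here are proved in Appendix B.

Let $X_{a,k}$ and $Y_{a,k}$ indicate that $a$ is examined and clicked, respectively, in round $k$. The *past* of a round includes its list, but not whether its user is a member. Put

$$
e_{a,k}=\Pr(X_{a,k}=1\mid\text{past}),\qquad \mu_{a,k}=\Pr(Y_{a,k}=1\mid X_{a,k}=1,\text{ past}).
$$

Let $\bar\mu_a(t)=\big(\mu_{a,0}+\sum_{1\le k<t}\mu_{a,k}X_{a,k}\big)/n_a(t)$. Here $\mu_{a,0}\in[0,1]$ accounts for the initial count, and equals $w_a$ unless stated otherwise.

**Lemma 1.** *Let $0<\delta\le1/2$ and $h\ge1$. Under any strategy, with probability at least $1-8Le^{-\delta(h-1)}$, the following hold for all $a$ and $t$, with sums over $1\le k<t$:*

- (C1) $\;|S_a(t)-n_a(t)\bar\mu_a(t)|\le\delta n_a(t)+h$;
- (C2) $\;|n_a(t)-\sum e_{a,k}|\le\delta\sum e_{a,k}+h$;
- (C3) $\;|S_a(t)-\sum e_{a,k}\mu_{a,k}|\le\delta\sum e_{a,k}+h$;
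- (C4) $\;-w_aM(t)-\delta n_a(t)-h\le S_a(t)-w_an_a(t)\le M(t)+\delta n_a(t)+h$.

*In particular, almost surely, for every $\delta$ these inequalities hold with some finite $h$.*

We use two consequences. First, suppose $h\le\delta\log\tau$ and $t\ge\sqrt\tau$. If $\beta_a(t)<1$, then $n_a(t)>\frac12\log\tau$. Otherwise $U_a(t)\ge1$. So (C1) gives

$$
U_a(t)\ge\bar\mu_a(t)-3\delta,\qquad\text{and}\qquad |U_a(t)-\bar\mu_a(t)-\beta_a(t)|\le3\delta\ \text{ if }\beta_a(t)<1. \tag{3}
$$

In particular, $\liminf_t\,(U_a(t)-\bar\mu_a(t))\ge0$ almost surely.

Second, after the burst a displayed item has $e_{a,k}\ge(1-\varepsilon)(1-\max_i w_i)^{K-1}$. So (C2) gives

$$
\#\{\text{rounds after the burst and before }t\text{ that display }a\}=O(n_a(t)+h). \tag{4}
$$

For CascadeBoycott the same bound on $e_{a,k}$ holds during the burst, so (4) counts all rounds.

### A.1 Proof of Theorem 1

**Lemma 2.** *Let $\rho>\rho^*$. There is $\gamma>0$ such that the following holds for all large $\tau$. Fix any history of $t_0\le\gamma\log\tau$ rounds. Run either version of Phase 1 in rounds $t_0+1,\dots,\tau$, and Phase 2 afterwards. With conditional probability at least $1-\tau^{-\gamma}$, the head is in place in every round $t>\tau$.*

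**Lemma 3.** *Let $\rho>\rho^*$. Consider the event that, in all sufficiently late rounds, the head is in place and members follow Phase 2. On this event, $\sigma$ holds almost surely.*

*Proof of Theorem 1.* The claims without restarts follow from Lemmas 2 and 3 with $t_0=0$.

With restarts, the new $\tau$ satisfies $t_0\le\gamma\log\tau$ once $t_0$ is large. By Lemma 2, every sufficiently late restart is then the last one with conditional probability at least $1/2$. So there are almost surely finitely many restarts.

Each round with the head out of place has a member as its user with conditional probability $\varepsilon$. By the conditional Borel–Cantelli lemma, infinitely many such rounds would almost surely cause another restart. Hence the head is eventually in place, and Lemma 3 applies. ∎

### A.2 Proof of Theorem 2

Work on the almost sure event of Lemma 1. Suppose for a contradiction that $M(T)=o(T)$ and that every target has $\liminf R_a(T)/T>0$. By (4) and (C4), $U_a(t)\to w_a$ for every target $a$.

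Since $\rho<\rho^*$, we can choose $x\in(w_r,sw_g)$ smaller than $w_i$ for every $i\in\Gamma\setminus\{r\}$. From some round $t_1$ after the burst, all these $N-1$ targets have index above $x$.

Let $a$ be one of the $K-N+1$ most attractive non-targets, so that $w_a\ge w_g$. We claim that $\liminf_t U_a(t)\ge x$.

Suppose $a$ is displayed in a round $k\ge t_1$ with $U_a(k)\le x$. The items above it are all of $\Gamma\setminus\{r\}$ and at most $K-N$ others. Among all such sets, the head minimizes $\prod_i(1-w_i)$. An ordinary user therefore reaches $a$ with probability at least $q$, and (2) gives

$$
\mu_{a,k}\ge sw_g>x. \tag{5}
$$

Define

$$
Z(t)=n_a(t)\,(U_a(t)-x)=S_a(t)-xn_a(t)+\sqrt{\alpha n_a(t)\log t}.
$$

The square root is nondecreasing in $t$, so $Z$ falls by at most one per round.

Take $t\ge t_1$ with $U_a(t)\le x$. Let $k\ge t_1$ be the smallest round such that $U_a\le x$ throughout $[k,t]$. Then $Z(k)\ge\min\{Z(t_1),-1\}$. By (5) and (C1),

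$$
Z(t)-Z(k)\ge\sum_{k\le j<t}(Y_{a,j}-\mu_{a,j}X_{a,j})\ge-2\delta n_a(t)-2h.
$$

Also $n_a(t)\ge\alpha\log t$, because $U_a(t)<1$. Dividing by $n_a(t)$ gives $U_a(t)\ge x-2\delta-o(1)$. Since $\delta$ is arbitrary, the claim follows.

Eventually these $K-N+1$ non-targets and the other $N-1$ targets all outrank $r$. Then $r$ is displayed only finitely often, a contradiction. ∎

### A.3 Proof of Theorem 3

Here the head is $(1,\dots,K-1)$ and $g=K$. An ordinary user reaches any displayed item with probability at least $q$. By (2), $\mu_{a,k}\ge sw_g$ for every $a\le K$ displayed after the burst.

*(a)* Let $\nu=1+(1-\eta)\alpha\log T/w_r^2$. Choose $x$ and $\delta>0$ such that

$$
w_r+2\delta<x,\qquad x+2\delta<\min\Big\{sw_g,\ w_r\sqrt{\tfrac{1-\eta/2}{1-\eta}}\Big\}.
$$

Apply Lemma 1 with $h=\delta\nu$. Its failure probability is at most $T^{-\gamma}$ for some $\gamma>0$ and all large $T$. Let $T^{1-\eta/2}\le t\le T$. For large $T$ we have $\sqrt{\alpha\log t/\nu}\ge x+2\delta$.

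Fix $a\le K$ and write $n=n_a(t)$. If $n\le\nu$, the bonus alone gives $U_a(t)\ge x$. If $n>\nu$, at least $n-\nu$ examinations came after the burst, so (C1) gives

$$
S_a(t)\ge sw_g(n-\nu)-\delta n-\delta\nu\ge x(n-\nu)-2\delta\nu.
$$

Hence $n(U_a(t)-x)\ge\sqrt{\alpha\nu\log t}-(x+2\delta)\nu\ge0$.

All of the items $1,\dots,K$ thus have index at least $x$. If $r$ is displayed in round $t$, then $U_r(t)\ge x$ as well, and (C4) gives

$$
\delta n_r(t)\le M(T)+h+\sqrt{\alpha n_r(t)\log T}.
$$

So $n_r(t)=O(M(T)+\log T)$. Applying (4) at the last such round, and adding the burst, gives $R_r(T)=O(M(T)+\log T)$. If there is no such round, then $R_r(T)\le T^{1-\eta/2}$.

*(b)* On success, $U_r(t)\to w_r$ as in A.2. For every large $T$, some round $t\in[T/2,T]$ displays $r$. In that round some $a\le K$ has $U_a(t)\le w_r+o(1)$. Put $n=n_a(t)$, which tends to infinity, and $z=S_a(t)/n$. By (C1), (C4) and the bound on the index,

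$$
z\ge sw_g-o(1),\qquad \frac{M(T)}n\ge1-\frac z{w_g}-o(1),\qquad\sqrt{\frac{\alpha\log t}{n}}\le w_r-z+o(1).
$$

Pass to a subsequence that attains the lower limit of $M(T)/\log T$ and along which $z\to z_0\in[sw_g,w_r]$. The lower limit is at least $\alpha(1-z_0/w_g)/(w_r-z_0)^2$, read as infinity if $z_0=w_r$. Since $w_g>w_r$, this expression increases in $z_0$. Its value at $z_0=sw_g$ is the stated bound. ∎

### A.4 Proof of Theorem 4

Write $q_j=\prod_{i<j}(1-w_i)$, $x=(w_m+w_{m+1})/2$ and $y_k=\max_{a>m}(U_a(k)-x)^+$. Condition on the event that none of the first $\tau$ users is a member. This event has probability $(1-\varepsilon)^\tau$.

**Lemma 4.** *Under the hypothesis of Theorem 4 and this conditioning, $\sum_{k<t}y_k=O(t^{2/3})$ for all $t\ge\tau$, with probability tending to one as $\tau\to\infty$, uniformly over strategies.*

*Proof of Theorem 4.* Let $x'=w_mq_m/(q_m+\rho)$. Then $x'\ge w_m-\rho/q_m>x$. By (2), whenever items $1,\dots,m$ fill the first $m$ positions, each has $\mu_{i,k}\ge x'$.

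Fix $0<\delta<(x'-x)/5$. For large $\tau$, the conclusions of Lemma 4 and of Lemma 1 with $h=\delta\log\tau$ hold together with conditional probability at least $1/2$. On this event we show by induction that $U_i(t)>x+\delta$ for all $i\le m$ and $t\ge\sqrt\tau$.

For $t\le\tau+1$ this follows from (3), since $\bar\mu_i(t)=w_i$. Let $t$ be larger. By the induction hypothesis, items $1,\dots,m$ fill the first $m$ positions in every round $k\in[\sqrt\tau,t)$ with $y_k\le\delta$. By Lemma 4, this covers all but $O(t^{2/3})$ rounds before $t$. Hence $n_i(t)=\Omega(t)$ by (4), and $\bar\mu_i(t)\ge x'-O(t^{-1/3})$. For large $\tau$, (3) gives $U_i(t)\ge x'-4\delta>x+\delta$.

This completes the induction. The count of exceptional rounds proves the theorem with $\pi=(1-\varepsilon)^\tau/2$. ∎

### A.5 Proof of Proposition 5

Apply inequality (6) below to the clicks on each item. Suppose that, after the burst, $a$ is clicked with conditional probability at least $p_iz$ whenever it is at position $i$. Almost surely, for every $\delta$ there is a finite $h$ with $S_a(t)\ge(z-\delta)\tilde n_a(t)-h$ for all $t$. The numerator of the bonus eventually exceeds $h$, so the index of $a$ has lower limit at least $z$.

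If $\rho<w_g/w_r-1$, then $(1-\varepsilon)w_g>w_r$. Under any strategy, the $K-N+1$ best non-targets have indices with lower limit at least $(1-\varepsilon)w_g$. If $M(T)=o(T)$ and every target is displayed in $\Omega(T)$ rounds, then (6), applied to the unmanipulated rounds, shows that each target's index tends to its attraction probability. Then $K$ items eventually outrank $r$, a contradiction.

If $\rho>w_g/w_r-1$, the stated strategy leaves the click probabilities in $\Lambda$ unchanged and multiplies those of rivals by $1-\varepsilon$. A displayed rival $a$ outranks some item of $\Lambda$, so its index is at least $w_r-o(1)$. If it is displayed infinitely often, its estimate tends to $(1-\varepsilon)w_a<w_r$. Its bonus is at most $p_K^{-1}\sqrt{\alpha\log t/R_a(t-1)}$, so $R_a(T)=O(\log T)$. Only rounds that display a rival are manipulated or omit a target. ∎

## Appendix B: Additional Proofs

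### B.1 Proof of Lemma 1

We use a standard line-crossing argument (see [16]). Let $I_k\in\{0,1\}$ be adapted, with conditional means $\theta_k$. For $|\lambda|\le1$, the conditional mean of $e^{\lambda(I_k-\theta_k)}$ is at most $e^{\theta_k(e^\lambda-1-\lambda)}\le e^{\lambda^2\theta_k}$. The maximal inequality for nonnegative supermartingales, with $\lambda=\pm\delta$, gives

$$
\Pr\Big(\exists t:\ \Big|\sum_{k<t}(I_k-\theta_k)\Big|>\delta\sum_{k<t}\theta_k+h-1\Big)\le2e^{-\delta(h-1)}. \tag{6}
$$

We apply this four times for each item.

- For (C1), take $I_k=Y_{a,k}$ and reveal $X_{a,k}$ first, so that $\theta_k=\mu_{a,k}X_{a,k}$.
- For (C2) and (C3), take $I_k=X_{a,k}$ and $I_k=Y_{a,k}$, conditioning only on the past.
- For (C4), keep only the unmanipulated rounds, and reveal the member's decision and $X_{a,k}$ first. Then $I_k=Y_{a,k}$ has $\theta_k=w_aX_{a,k}$. Each manipulated round adds between $-w_a$ and $1$ to $S_a-w_an_a$.

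The initial count contributes at most one in each case. A union bound proves the first claim. Letting $h\to\infty$ for each rational $\delta$ proves the second. ∎

### B.2 Proof of Lemma 2

Relabel the items so that the head is $(1,\dots,K-1)$, and item $K$ is $g$ in the waiting version and $r$ in the burst version. Let $u_a$ be the attraction probability of $a$ in Phase 1, and set $\mu_{a,0}=u_a$. In both versions:

- $u_a=w_a$ for $a\le K$ and for $a=r$;
- $u_1>\dots>u_K>u_a$ for all $a>K$;
- every rival satisfies $sw_a\le u_a$ and $sw_a<w_r$.

Fix a small $\delta$, and then take $\tau$ large. Constants in $O(\cdot)$ do not depend on $\delta$.

In the first $t_0$ rounds, redefine $e_{a,k}$ and $\mu_{a,k}$ to be their Phase 1 values. These rounds contribute at most $t_0$ to each deviation in (C1)–(C3). Apply the proof of Lemma 1 to the remaining rounds. Then (C1)–(C3) hold with $h=\delta\log\tau$, except with probability $8Le^{-\delta(h-1-t_0)}$. For $\gamma=\delta^2/4$ and large $\tau$, this is at most $\tau^{-\gamma}$. The rest of the proof is deterministic.

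**Step 1: Phase 1 sorts the list.** Let $\sqrt\tau\le k\le\tau$, so that $\bar\mu_a(k)=u_a$ for all $a$. Suppose the list first differs from $(1,\dots,K)$ at position $j$, which holds item $a$. Then $u_a<u_j$ and $U_a(k)\ge U_j(k)\ge u_j-3\delta$. By (3), $\beta_a(k)$ is bounded below by a positive constant, so $n_a(k)=O(\log\tau)$. By (4), this happens in $O(\log\tau)$ rounds.

Thus all but $2\sqrt\tau$ of the first $\tau$ rounds display $(1,\dots,K)$. In particular,

$$
n_a(\tau+1)\le2\sqrt\tau+1\qquad\text{for all }a>K. \tag{7}
$$

We now use induction. Fix $t>\tau$, and assume that the head is in place in every round of $(\tau,t)$. In those rounds a displayed rival has $\mu_{a,k}=sw_a$, by the equality case of (2), and $r$ has $\mu_{r,k}=w_r$ when displayed. Consequently, up to time $t$,

$$
\bar\mu_a\text{ is nonincreasing for every }a\ge K,\qquad\text{and}\qquad U_r(k)\ge w_r-3\delta\ \text{ for }k\ge\sqrt\tau. \tag{8}
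$$

The induction hypothesis contains no error term, so the errors below do not accumulate with $t$.

**Step 2: the indices of the head.** Let $B(k)$ count the rounds in $(\tau,k)$ that omit $r$, and let $f(k)=B(k)/k$. For $i\le K$ and $f\in[0,1]$, put

$$
q_i=\prod_{j<i}(1-w_j),\qquad \varphi_i(f)=\frac{w_iq_i(1-\varepsilon f)}{q_i(1-\varepsilon f)+\varepsilon f}.
$$

These functions are decreasing and Lipschitz. Both $w_i$ and $q_i$ strictly decrease in $i$. Hence there is $\Delta>0$ such that $\varphi_i\ge\varphi_{i+1}+\Delta$ on $[0,1]$ for all $i<K$.

Let $i<K$, and consider a round with the head in place. In a Phase 2 round that omits $r$, the examination and click probabilities of $i$ are $(1-\varepsilon)q_i+\varepsilon$ and $(1-\varepsilon)q_iw_i$. In any other such round they are $q_i$ and $q_iw_i$. Summing over the rounds before $t$ gives

$$
\sum e_{i,k}=q_i\big(t-\varepsilon B(t)\big)+\varepsilon B(t)+O(\sqrt\tau),\qquad \sum e_{i,k}\mu_{i,k}=w_iq_i\big(t-\varepsilon B(t)\big)+O(\sqrt\tau).
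$$

Both sums are $\Theta(t)$. By (C2) and (C3),

$$
U_i(t)=\varphi_i(f(t))+O(\delta)\qquad\text{for all }i<K. \tag{9}
$$

**Step 3: the index of a well-sampled last item.** Call a round $k\in[\tau/2,t)$ *heavy* if the head is in place and the last item $b$ has $n_b(k)\ge k^{2/3}$. By Step 1 and (4), for every $k\le t$ only $O(k^{2/3})$ rounds of $[\tau/2,k)$ are not heavy.

In a heavy round, (3) gives $U_b(k)=\bar\mu_b(k)+O(\delta)$. We claim that

$$
U_b(k)\le\varphi_K(f(k))+O(\delta). \tag{10}
$$

If $k\le\tau$, then $b=K$ by (7), and $\bar\mu_K(k)=w_K=\varphi_K(0)$, which proves (10). For $k>\tau$ there are three cases.

*Case 1: $b>K$ is a rival.* By (7), $\bar\mu_b(k)=sw_b+O(k^{-1/6})$. But $U_b(k)\ge U_r(k)\ge w_r-3\delta$, while $sw_b<w_r$. For small $\delta$, this case cannot occur.

*Case 2: $b=K$ is a rival.* Let $B'$ count the rounds in $(\tau,k)$ that display item $K$. By Case 1, rounds in $(\tau,k)$ that display another rival are not heavy. So $B'\ge B(k)-O(k^{2/3})$.

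Apart from $O(\sqrt\tau)$ rounds, the displays of item $K$ consist of $\tau$ rounds of Phase 1 and $B'$ boycotted rounds, all directly behind the head. The calculation of Step 2, with $\tau+B'$ rounds in place of $t$, gives

$$
U_K(k)=\varphi_K\Big(\frac{B'}{\tau+B'}\Big)+O(\delta).
$$

Since $\tau+B'\le k$, the argument of $\varphi_K$ is at least $f(k)-O(k^{-1/3})$. This proves (10).

*Case 3: $b=r$.* Here $U_r(k)=w_r+O(\delta)$, so we must show that $w_r\le\varphi_K(f(k))+O(\delta)$.

If no heavy round of $(\tau,k)$ omits $r$, then $f(k)=O(k^{-1/3})$, and the bound follows from $\varphi_K(0)=w_K\ge w_r$. Otherwise, let $k'$ be the last such round. It falls under Case 2, so

$$
w_r-3\delta\le U_r(k')\le U_K(k')\le\varphi_K(f(k'))+O(\delta).
$$

Moreover, $B(k)\le B(k')+O(k^{2/3})$, so $f(k)\le f(k')+O(k^{-1/3})$. Since $\varphi_K$ is decreasing and Lipschitz, (10) follows.

**Step 4: no item overtakes the head.** Choose a heavy round $k<t$ with $t-k=O(t^{2/3})$, and let $b$ be its last item. Then $f(k)=f(t)+O(t^{-1/3})$.

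Fix $a\ge K$. By (10), $U_a(k)\le U_b(k)\le\varphi_K(f(t))+O(\delta)$, which is below one for small $\delta$. So $\beta_a(k)<1$, and (3) gives

$$
\bar\mu_a(k)+\beta_a(k)\le\varphi_K(f(t))+O(\delta).
$$

By (8), $\bar\mu_a(t)\le\bar\mu_a(k)$. Also $\beta_a(t)\le\beta_a(k)\sqrt{\log t/\log k}\le\beta_a(k)+\delta$. The last display therefore holds at time $t$ as well. In particular $\beta_a(t)<1$, and (3) yields

$$
U_a(t)\le\varphi_K(f(t))+O(\delta)\qquad\text{for all }a\ge K.
$$

Compare this with (9). If $\delta$ is small relative to $\Delta$, then $U_1(t)>\dots>U_{K-1}(t)>\max_{a\ge K}U_a(t)$. The head is in place in round $t$, which completes the induction. ∎

### B.3 Proof of Lemma 3

Work on the almost sure event of Lemma 1. Apart from finitely many rounds, $\mu_{r,k}=w_r$ whenever $r$ is displayed. If $n_r(t)\to\infty$, then $\bar\mu_r(t)\to w_r$. Otherwise $U_r(t)\to\infty$. In either case, $\liminf_t U_r(t)\ge w_r$.

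Let $a$ be a rival that is displayed infinitely often. In all but finitely many of these rounds,

$$
e_{a,k}=(1-\varepsilon)q+\varepsilon=\frac{\varepsilon}{1-s},\qquad\mu_{a,k}=sw_a.
$$

By (C2) and (C1), $n_a(t)\sim\varepsilon R_a(t)/(1-s)$ and $S_a(t)/n_a(t)\to sw_a$. Whenever $a$ is displayed in a late round, it outranks $r$, so $\beta_a(t)\ge w_r-sw_a-o(1)$. Evaluating this at the last display of $a$ up to round $T$ gives

$$
R_a(T)\le(1+o(1))\,\frac{1-s}{\varepsilon}\cdot\frac{\alpha\log T}{(w_r-sw_a)^2}.
$$

This also holds for a rival that is displayed only finitely often. Summing over rivals gives $D(T)\le(1+o(1))(c/\varepsilon)\log T$.

A late round is manipulated exactly when it omits $r$ and its user is a member. By (6), applied to membership in the rounds that omit $r$, almost surely $M(T)\le(\varepsilon+o(1))D(T)$ up to a finite additive term. Hence $\limsup_T M(T)/\log T\le c$. ∎
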